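# Multiscale Clipping for Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private convex optimization when gradients are non-isotropic and have a bounded $p$th moment. This is the setting of PAGAN, the private AdaGrad method of Asi, Duchi, Fallah, Javidbakht and Talwar. We show that its guarantee is loose by a power of the dimension for every $1<p<\infty$, and that one change to its clipping step removes this loss. A second algorithm applies to every compact convex domain and also under pure privacy; its error is an entropy integral of the domain. On the $\ell_\infty$-box we prove a matching lower bound. This determines the minimax rate up to factors depending only on $p$, for every diagonal gradient geometry and all $1/n\le\varepsilon\le1$ and $0\le\delta\le(4n)^{-2}$. Under pure or concentrated privacy, the entropy integral is optimal on every domain up to a logarithmic factor.

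## 1 Introduction

Private gradient methods limit the influence of each individual by clipping gradients and then adding noise. When coordinates have very different scales, both steps should reflect those scales. PAGAN [ADFJT21] does this by clipping to an ellipsoid and adding noise of the same shape.

Its guarantee is as follows. Let $C=\operatorname{diag}(a_1^{-2},\dots,a_d^{-2})$, and suppose that the largest gradient norm $\|\cdot\|_C$ of each loss has empirical $p$th moment at most $G^p$. Write $q=p/(p-1)$ and $L=\log(1/\delta)$. Let $D_\infty$ and $D$ be the diameters of the domain in $\|\cdot\|_\infty$ and $\|\cdot\|_{C^{-1}}$. Theorem 2 of [ADFJT21] bounds the excess empirical loss by the non-private AdaGrad term plus

$$O(1)\,G\Big(\frac{D_\infty\sqrt L}{n\varepsilon}\sum_{j=1}^d a_j\,D^{q-1}\Big)^{1/q}.\tag{1}$$

That paper shows near-optimality for sub-Gaussian coordinates, where one may take $p\approx\log d$. We show that (1) is not the right rate for any fixed $p$.

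The reason is that (1) comes from a single clipping threshold. Coarse features of the minimizer are few and matter most, so they call for a high threshold. Fine features are numerous, and clipping them hard introduces little bias. We therefore give each scale its own threshold.

This idea first gives a variant of PAGAN in which the $D$ in the $j$th term of (1) shrinks to a bound on the diameter of coordinates $j,\dots,d$ (Theorem 1). Applied to a hierarchy of nets, it gives a bound for every domain, every $C\succ0$ and every $\delta\ge0$ (Theorem 2), which extends to population loss (Theorem 3). We prove that Theorem 2 is sharp on the box (Theorem 4) and nearly sharp in other geometries (Theorems 5 and 6).

For an illustration take $p=2$, the domain $[-1,1]^d$, $a_j=j^{-\alpha}$, and $L\le d\le (n\varepsilon)^2/(2L)$. The table gives the cost of privacy in units of $G/\sqrt{n\varepsilon}$, up to factors depending on $\alpha$.

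| | isotropic rate | PAGAN (1) | minimax rate (Theorem 4) |
|---|---|---|---|
| $1/2<\alpha<3/4$ | $(dL)^{1/4}$ | $d^{(1-\alpha)/2}L^{1/4}$ | $d^{3/4-\alpha}L^{1/4}$ |
| $3/4<\alpha<1$ | $(dL)^{1/4}$ | $d^{(1-\alpha)/2}L^{1/4}$ | $L^{1-\alpha}$ |
| $\alpha>1$ | $(dL)^{1/4}$ | $L^{1/4}$ | $1$ |

### 1.1 Related Work

For uniformly Lipschitz losses, Bassily et al. [BST14] found the worst-case Euclidean rates. Talwar et al. [TTZ14] obtained bounds in terms of the Gaussian width of the domain; see also [SZW23]. Work on moment assumptions includes [BD14, WXDX20, KLZ22, LR23]. The strongest results we know under a moment bound on the Lipschitz constant are those of Asi, Liu and Tian [ALT24] and, for pure privacy, Lowy [Low26]. Up to logarithms, their privacy terms are $GD(\sqrt{dL}/(n\varepsilon))^{1/q}$ and $GD(d/(n\varepsilon))^{1/q}$. They concern population loss and are optimal for isotropic problems, but they see the domain only through $D$ and $d$. Non-isotropic private mean estimation is studied in [ALNP23, DJYZZ24] for light-tailed data. To our knowledge, (1) has not previously been improved for general $C$ and finite $p$.

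Our methods build on several earlier ideas. Błasiok et al. [BBNS19] used Dudley's chaining for private query release. The exponential mechanism [MT07] is iterated on shrinking sets in [GTU22], and [Low26] uses the fact that truncation bias shrinks with the search set. Dong et al. [DLFSY24] release sums at all clipping scales without splitting the privacy budget; we use a smooth vector version of that device. Our regret analysis uses Gaussian smoothing [ALST14], and the passage to population loss is the localization of [FKT20]. The lower bounds combine fingerprinting [BUV14, DSSUV15], the group privacy argument of Steinke and Ullman [SU16], rare large gradients [BD14], and packing [HT10, BS16].

## 2 Preliminaries and notation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with more than one point. Given losses $F(\cdot;z)$, convex on $\mathcal X$, and data $S=(z_1,\dots,z_n)$, we minimize $f(x)=\frac1n\sum_iF(x;z_i)$. We write $f^\star=\min_{\mathcal X}f$.

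**Definition 1.** An algorithm $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(M(S)\in O)\le e^\varepsilon\mathbb P(M(S')\in O)+\delta$ for all events $O$ and all $S,S'$ differing in one entry. It is $\rho$-zCDP if, for such $S,S'$, the Rényi divergence of each order $\alpha>1$ between $M(S)$ and $M(S')$ is at most $\alpha\rho$.

We use the following standard facts; see [BS16] for those on zCDP.

* Adding $\mathsf N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
* Privacy parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
* For datasets differing in $k$ entries, the guarantees become $(k\varepsilon,ke^{k\varepsilon}\delta)$ and $k^2\rho$.

**Assumption 1.** For a matrix $C\succ0$, the losses have subgradients $F'(x;z)$ with $\Gamma(z):=\sup_{x\in\mathcal X}\|F'(x;z)\|_C<\infty$, where $\|g\|_C^2=g^\top Cg$.

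Put $\Gamma_i=\Gamma(z_i)$ and $\hat G_p=(\frac1n\sum_i\Gamma_i^p)^{1/p}$. As in [ADFJT21, Theorem 2], the algorithms are given $C$, $p$ and a number $G>0$. They are private on all datasets and accurate when $\hat G_p\le G$.

**Notation.** Throughout, $1<p<\infty$, $q=p/(p-1)$, $0<\varepsilon\le1$, $0\le\delta\le1/e$ and $L=\log(1/\delta)\in[1,\infty]$. Constants $c>0$ and those in $O(\cdot)$ are universal. When $C$ is diagonal we put $a_j=C_{jj}^{-1/2}$, order the coordinates so that $a_1\ge\dots\ge a_d$, and set $a_j=0$ for $j>d$.

Let $H(r)$ be the logarithm of the least number of closed $\|\cdot\|_{C^{-1}}$-balls of radius $r$ that cover $\mathcal X$. By projection, the centers may be taken in $\mathcal X$. Define

$$\nu(m)=\min\Big\{1,\ \frac{\min\{m,\sqrt{mL}\}}{n\varepsilon}\Big\},\qquad 
\mathcal E=\Big(q\int_0^D r^{q-1}\,\nu(H(r))\,dr\Big)^{1/q}.$$

The function $\nu$ is nondecreasing and concave, with $\nu(0)=0$. Roughly, $\nu(m)$ is the fraction of the data needed to determine $m$ coordinates privately.

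## 3 Private Methods with Multiscale Clipping

We describe two algorithms. For $\delta>0$, their Gaussian steps use

$$\rho=\frac{\varepsilon^2}{25L},\quad T=\lceil n^2\rho\rceil,\quad \sigma^2=\frac{2T}{n^2\rho},\qquad\text{so that}\qquad \frac{1+\sigma^2}T\le\frac3{n^2\rho}=\frac{75L}{(n\varepsilon)^2}.\tag{2}$$

The first algorithm is for diagonal $C$. Given thresholds $B_1\ge\dots\ge B_d\ge0$, it replaces PAGAN's projection by

$$\operatorname{clip}(g)_j=g_j\min\{1,B_j/\|g\|_C\},\qquad \operatorname{clip}(0)=0.$$

A large gradient thus keeps its leading coordinates, and only its trailing ones shrink.

> **Algorithm 1: Private AdaGrad with multiscale clipping**
>
> Choose $x_1\in\mathcal X$. For $t=1,\dots,T$:
> 1. Set $\hat g_t=\frac1n\sum_i\operatorname{clip}(F'(x_t;z_i))+\xi_t$, where $\xi_t\sim\mathsf N(0,\sigma^2\operatorname{diag}(a_j^2B_j^2))$.
> 2. Set $A_t=(\sqrt2/D_\infty)\operatorname{diag}(\sum_{u\le t}\hat g_u\hat g_u^\top)^{1/2}$.
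> 3. Let $x_{t+1}$ minimize $\langle\hat g_t,x\rangle+\frac12\|x-x_t\|_{A_t}^2$ over $\mathcal X$.
>
> Return $\hat x=\frac1T\sum_{t\le T}x_t$.

The second algorithm uses nets in place of coordinates. After the change of variables $x\mapsto C^{-1/2}x$, we may assume $C=I$. Define

$$r_0=D,\qquad h_k=2H(r_k/4),\qquad r_{k+1}=\min\{r:H(r)\le h_k\}.$$

The minimum exists by compactness, and it is positive because $\mathcal X$ is infinite. By construction,

$$r_{k+1}\le r_k/4,\qquad h_{k+1}\ge2h_k,\qquad h_0\ge2\log2>1.\tag{3}$$

Let $K$ be the first index with $\nu(h_K)=1$, and let $k_0$ be the number of $k<K$ with $h_k\le L$. Set

$$s^q=\sum_{k=0}^Kr_k^q\,\nu(h_k),\qquad B_k=G(r_k/s)^{q-1}\ \ (k<K),\qquad B_K=0,$$

$$\kappa=\min\{p,\ 1+\log_2(1+\min\{L,n\varepsilon\})\}.$$

We build a tree that does not depend on the data. The root is any point of $\mathcal X$. For $k<K$, level $k+1$ is an $r_{k+1}$-net of at most $e^{h_k}$ points of $\mathcal X$, each attached to a parent at level $k$ within distance $r_k$. Nodes with no descendant at level $K$ are removed. For a leaf $v$, let $v_k$ be its ancestor at level $k$. Then $\|v-v_k\|_2\le2r_k$.

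For $k_0\le k<K$, put $\Delta_k=B_k^2-B_{k+1}^2>0$. With $c_k(g)=\min\{1,B_k^2/\|g\|_2^2\}$, we embed gradients and leaves in $(\mathbb R^d)^{K-k_0}$ by

$$\varphi(g)=\Big(\frac{c_k(g)-c_{k+1}(g)}{\sqrt{\Delta_k}}\,g\Big)_{k},\qquad \varphi(0)=0,\qquad \Psi(v)=\Big(\sqrt{\Delta_k}\,(v_{k+1}-v_{k_0})\Big)_k .$$

> **Algorithm 2: Private chaining with multiscale clipping**
>
> 1. *Selection.* Start with $u$ at the root. For $k=0,\dots,k_0-1$, give each child $w$ of $u$ the score
> $$Q_k(w)=\min_{\text{leaves }v\text{ below }w}\ \frac1n\sum_{i:\,\Gamma_i\le B_k}\big(F(v;z_i)-F(u;z_i)\big).$$
> Move $u$ to a child drawn with probability proportional to $e^{-\beta_kQ_k(w)}$, where $\beta_k=n\varepsilon/(16\kappa B_kr_k)$. If $k_0=K$, return the final $u$.
> 2. *Gradient steps.* Set $\theta_1=0$ and $\eta=\sqrt{T(1+\sigma^2)/2}$. For $t=1,\dots,T$, let $\pi_t$ be the law, for $Z\sim\mathsf N(0,I)$, of the leaf below $u$ that maximizes $\langle\theta_t+\eta Z,\Psi(v)\rangle$. Set $x_t=\sum_v\pi_t(v)v$ and
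> $$\theta_{t+1}=\theta_t-\frac1n\sum_i\varphi(F'(x_t;z_i))-\sigma Z_t,\qquad Z_t\sim\mathsf N(0,I).$$
>
> Return $\hat x=\frac1T\sum_{t\le T}x_t$.

When $\delta=0$ we have $k_0=K$, so only the selection stage runs. Appendix B contains the proofs for this section.

**Lemma 1.** Algorithm 1 (for $\delta>0$) and Algorithm 2 (for $\delta\ge0$) are $(\varepsilon,\delta)$-DP.

### 3.1 Convergence of Algorithm 1

Let $D_j=\min\{D,\ D_\infty(\sum_{l\ge j}a_l^2)^{1/2}\}$. This bounds the $\|\cdot\|_{C^{-1}}$-diameter of $\mathcal X$ in the coordinates $j,\dots,d$, and $D_{d+1}=0$.

**Theorem 1.** Let $C$ be diagonal, $\delta>0$, $m\in\{1,\dots,d\}$ and $\hat G_p\le G$. Put

$$s_m=\Big(\frac{D_\infty\sqrt L}{n\varepsilon}\sum_{j\le m}a_j\,D_j^{\,q-1}\Big)^{1/q}.$$

Run Algorithm 1 with $B_j=G(D_j/s_m)^{q-1}$ for $j\le m$ and $B_j=0$ for $j>m$. Then

$$\mathbb E f(\hat x)-f^\star\le14\,Gs_m+GD_{m+1}.$$

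Since $D_j\le D$, the choice $m=d$ is never worse than (1). The gain can be polynomial for every $p$. On $[-1,1]^d$ with $a_j=j^{-\alpha}$ and $1-\frac1{2p}<\alpha<1$, the sum $\sum_ja_jD_j^{q-1}$ is bounded independently of $d$, while (1) grows like $d^{(1-\alpha)/q}$.

### 3.2 Convergence of Algorithm 2

The next theorem is our main upper bound.

**Theorem 2.** For every $\mathcal X$, $C\succ0$ and $\delta\ge0$, and for every dataset, Algorithm 2 satisfies

$$\mathbb Ef(\hat x)-f^\star\le O\big(\kappa+(\hat G_p/G)^p\big)\,G\mathcal E .$$

In particular, if $\hat G_p\le G$, the excess loss is $O(\kappa)\,G\mathcal E\le O(p)\,G\mathcal E$.

For any $\rho\in(0,1]$, the variant with $k_0=0$ and $\nu(m)=\min\{1,\sqrt{m/\rho}/n\}$ is $\rho$-zCDP. It satisfies the same bound with $1$ in place of $\kappa$ and with $\mathcal E$ defined from this $\nu$.

The volume bound $H(r)\le d\log(3D/r)$ gives $\mathcal E\le3D\,\nu(d)^{1/q}$. Theorem 2 therefore recovers the isotropic privacy terms for both pure and approximate privacy. Algorithm 2 enumerates nets, and we do not claim that it runs in polynomial time.

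## 4 From empirical to population loss

Suppose now that the data are i.i.d. from $P$, and that $f_P(x)=\mathbb E_PF(x;z)$ is finite. We prove the following in Appendix C.

**Theorem 3.** Let $p\ge2$, $\mathbb E\,\Gamma(z)^p\le G^p$ and $\mathbb E\,\Gamma(z)^2\le G_2^2$. For every $\delta\ge0$ there is an $(\varepsilon,\delta)$-DP algorithm with

$$\mathbb Ef_P(\hat x)-\min_{\mathcal X}f_P\le O(1)\Big(\frac{G_2D}{\sqrt n}+\kappa\log^2(2n)\,G\mathcal E\Big).$$

Up to logarithms, this replaces the factor $D\nu(d)^{1/q}$ of [ALT24, Low26] by $\mathcal E$. For example, take the box with $p=2$ and $a_j=j^{-\alpha}$, $\alpha>1$. Under pure privacy the rate improves from $G\sqrt{d/(n\varepsilon)}$ to $G\log^2(2n)/\sqrt{n\varepsilon}$.

## 5 Lower bounds for private optimization

Let $\mathfrak M(\mathcal X)$ be the infimum, over $(\varepsilon,\delta)$-DP algorithms, of the largest value of $\mathbb Ef(\hat x)-f^\star$ over datasets of $n$ convex losses with $\hat G_p\le G$.

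In Sections 5.1 and 5.2, $C$ is diagonal, $n\varepsilon\ge1$ and $0\le\delta\le(4n)^{-2}$. Let $m_\star=2^{k_\star}$ be the largest power of two with $\min\{m_\star,\sqrt{m_\star L}\}\le n\varepsilon$. Then

$$\nu(m_\star)\ge\tfrac12,\qquad \sqrt2\le\frac{\nu(2^{k+1})}{\nu(2^k)}\le2\quad(0\le k<k_\star),\qquad\sum_{k=0}^{k_\star}\nu(2^k)<4.\tag{4}$$

Proofs are in Appendix D.

### 5.1 Lower bounds for the $\ell_\infty$-box

We begin with a single scale. The next proposition says that a small multiple of $n\nu(m)$ individuals cannot determine $m$ signs.

**Proposition 1.** For each integer $1\le m\le m_\star$ there are an integer $\ell\in[n\nu(m)/900,\ n\nu(m)]$ and random $z_1,\dots,z_\ell\in\{\pm1\}^m$ with the following property. Every $(\varepsilon,\delta)$-DP algorithm $M=M(z_1,\dots,z_\ell)$ with $\|M\|_2\le\sqrt m$ satisfies

$$\mathbb E\Big[\Big\|\sum_iz_i\Big\|_1-\Big\langle M,\sum_iz_i\Big\rangle\Big]\ge\frac{\ell m}4 .$$

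We place one such instance at each dyadic scale, using disjoint individuals, and divide the moment budget among the scales. The resulting rate is

$$\mathcal R=\Big(\sum_{k=0}^{k_\star}\nu(2^k)\,\big(2^{k/2}a_{2^k}\big)^q\Big)^{1/q}+\Big(\sum_{j>m_\star}a_j^2\Big)^{1/2}.$$

**Theorem 4.** For $\mathcal X=[-1,1]^d$,

$$c\,G\mathcal R\ \le\ \mathfrak M(\mathcal X)\ \le\ O(\kappa q)\,G\mathcal R .$$

The lower bound holds already for linear losses, and Algorithm 2 attains the upper bound. For $\delta>0$, Algorithm 1 attains $O(q)\,L^{1/(2q)}G\mathcal R$.

Because $\kappa\le p$, the two sides differ by a factor depending only on $p$. No logarithm of $d$, $n$ or $1/\delta$ is lost, and no relation between $n$ and $d$ is required.

### 5.2 Lower bounds for the $\ell_2$-ball

A single scale determines the rate on the Euclidean ball up to a logarithm.

**Theorem 5.** Let $\mathcal X$ be the unit $\ell_2$-ball and $\mathcal R_2=\max_{m\le m_\star}\nu(m)^{1/q}a_m$. Then

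$$c\,G\mathcal R_2\le\mathfrak M(\mathcal X)\le O(\kappa q)\log^{1/q}(2d)\,G\mathcal R_2.$$

### 5.3 Lower bounds for general domains

Under the two stronger privacy notions, the entropy integral is nearly optimal in every geometry.

**Theorem 6.** For every $\mathcal X$, every $C\succ0$ and $\delta=0$,

$$\mathfrak M(\mathcal X)\ge c\,G\mathcal E/\log^{1/q}(2n).$$

The same bound holds for $\rho$-zCDP algorithms, $\rho\le1$, with the corresponding $\nu$ from Theorem 2.

We do not claim such a lower bound on general domains when $\delta>0$.

# Appendix

## A Regret with noisy gradients

The gradient stage of Algorithm 2 relies on the following version of the smoothing argument in [ALST14].

**Lemma 2.** Let $U$ be a finite subset of a Euclidean space, let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors, and put $\omega=\mathbb E\max_{y\in U}\langle Z,y\rangle$. Let $\theta_1=0$ and $\theta_{t+1}=\theta_t-g_t-\sigma Z_t$, where $\|g_t\|_2\le1$ and $g_t$ is determined by $Z_1,\dots,Z_{t-1}$. Let $y(\theta)$ maximize $\langle\theta,\cdot\rangle$ on $U$, and put $y_t=\mathbb E_Z\,y(\theta_t+\eta Z)$ with $\eta=\sqrt{T(1+\sigma^2)/2}$. Then for each $y^\star\in U$,

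$$\frac1T\,\mathbb E\sum_{t=1}^T\langle g_t,y_t-y^\star\rangle\le\omega\sqrt{\frac{2(1+\sigma^2)}T}.$$

*Proof.* Let $h(\theta)=\max_{y\in U}\langle\theta,y\rangle$ and $\Phi(\theta)=\mathbb Eh(\theta+\eta Z)$. The function $\Phi$ is smooth and convex, with $\nabla\Phi(\theta_t)=y_t$. Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2\Phi(\theta)=\eta^{-1}\mathbb E\langle Z,y(\theta+\eta Z)\rangle\le\omega/\eta,$$

so $\nabla^2\Phi\preceq(\omega/\eta)I$. Since $h$ is sublinear,

$$\mathbb E\Phi(\theta-\sigma Z_t)=\mathbb Eh\big(\theta+\sqrt{\eta^2+\sigma^2}\,Z\big)\le\Phi(\theta)+\big(\sqrt{\eta^2+\sigma^2}-\eta\big)\omega\le\Phi(\theta)+\frac{\sigma^2\omega}{2\eta}.$$

Together these bounds give

$$\mathbb E\Phi(\theta_{t+1})\le\mathbb E\Phi(\theta_t)-\mathbb E\langle g_t,y_t\rangle+\frac{(1+\sigma^2)\omega}{2\eta}.$$

Sum over $t$, and use $\Phi(0)=\eta\omega$ and $\mathbb E\Phi(\theta_{T+1})\ge\mathbb E\langle\theta_{T+1},y^\star\rangle=-\mathbb E\sum_t\langle g_t,y^\star\rangle$. The total regret is at most $2\eta\omega$, as claimed. ∎

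## B Proofs of Section 3

### B.1 Proof of Lemma 1

*Gaussian steps.* In Algorithm 1, coordinates with $B_j=0$ are identically zero, and

$$\sum_{j:B_j>0}\frac{\operatorname{clip}(g)_j^2}{a_j^2B_j^2}\le\sum_j\frac{g_j^2}{a_j^2\|g\|_C^2}=1.\tag{5}$$

In Algorithm 2 we have $0\le c_k(g)-c_{k+1}(g)\le\Delta_k/\|g\|_2^2$, so

$$\|\varphi(g)\|_2^2\le\sum_k\big(c_k(g)-c_{k+1}(g)\big)\le1.$$

In both cases, after rescaling coordinates if necessary, each step adds $\mathsf N(0,\sigma^2I)$ to a statistic of sensitivity $2/n$. The $T$ steps are therefore $\rho$-zCDP. With the $\rho$ of (2), they are $(\varepsilon/2,\delta)$-DP.

*Selection.* Fix a path from the root, and delete the term of individual $i$ from every score. At step $k$ nothing changes if $\Gamma_i>B_k$. Otherwise each score moves by at most $2r_k\Gamma_i/n$. The log-probability of the step then moves by at most $4\beta_kr_k\Gamma_i/n=\varepsilon\Gamma_i/(4\kappa B_k)$.

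By (3), $B_{k+1}\le4^{-1/(p-1)}B_k$. Using $1/(1-e^{-x})\le1+1/x$, we get

$$\sum_{k<k_0:\,B_k\ge\Gamma_i}\frac{\Gamma_i}{B_k}\le\min\Big\{k_0,\frac1{1-4^{-1/(p-1)}}\Big\}\le\min\{k_0,p\}\le\kappa .$$

The last step holds because $2^k\le h_k\le\min\{L,n\varepsilon\}$ for $k<k_0$. Deletion thus changes the log-probability of the path by at most $\varepsilon/4$, and replacement changes it by at most $\varepsilon/2$. Composing the two stages proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $x^\star$ minimize $f$. For any sequence $\hat g_t$, the AdaGrad iterates satisfy [DHS11, Corollary 6]

$$\sum_{t=1}^T\langle\hat g_t,x_t-x^\star\rangle\le\sqrt2\,D_\infty\sum_j\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}.$$

By (5), $\mathbb E\hat g_{t,j}^2\le(1+\sigma^2)a_j^2B_j^2$. By Jensen's inequality and (2), the expected average regret is at most

$$5\sqrt6\,\frac{D_\infty\sqrt L}{n\varepsilon}\sum_ja_jB_j=5\sqrt6\,Gs_m\le13\,Gs_m.$$

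It remains to bound the bias. Suppose $g$ is changed by clipping, and let $j$ be the first index with $B_j<\|g\|_C$. The vector $g-\operatorname{clip}(g)$ is supported on coordinates $j,\dots,d$ and has $C$-norm at most $\|g\|_C$. Either $j=m+1$, or $D_j\le s_m(\|g\|_C/G)^{p-1}$, since $(p-1)(q-1)=1$. Hence

$$\langle g-\operatorname{clip}(g),x_t-x^\star\rangle\le\|g\|_CD_j\le s_m\|g\|_C^p/G^{p-1}+\|g\|_CD_{m+1}.$$

Averaged over individuals, this is at most $Gs_m+GD_{m+1}$. The noise is centered given $x_t$, so convexity completes the proof. ∎

### B.3 Proof of Theorem 2

Put $\mu=(\hat G_p/G)^p$. We first record three estimates:

$$r_K\le s\le16\,\mathcal E,\qquad\sum_{k<K}B_kr_k\nu(h_k)\le Gs,\qquad b:=\frac1n\sum_i\Gamma_i\!\!\sum_{k<K:\,B_k<\Gamma_i}\!\!r_k\le2\mu Gs.\tag{6}$$

For the first, $r_K\le s$ because $\nu(h_K)=1$. The intervals $(r_k/8,r_k/4]$ are disjoint, and $\nu(H(r))\ge\nu(h_k)/2$ on the $k$th one. Thus

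$$\mathcal E^q\ge\sum_{k\le K}\tfrac12\nu(h_k)(r_k/4)^q(1-2^{-q})\ge4^{-q-1}s^q.$$

The second estimate follows from the definitions of $B_k$ and $s$. For the third, $B_k<\Gamma_i$ means $r_k<s(\Gamma_i/G)^{p-1}$, and the $r_k$ decrease geometrically.

For a node $u$, let $f^\star(u)$ be the minimum of $f$ over the leaves below $u$.

*Discretization.* The leaves form an $r_K$-net, and $f$ is $\hat G_p$-Lipschitz. So $f^\star(\text{root})-f^\star\le\hat G_ps\le(1+\mu)Gs$.

*Selection.* At step $k$, every child $w$ of $u$ satisfies

$$|f^\star(w)-f(u)-Q_k(w)|\le b_k:=\frac{2r_k}n\sum_{i:\,\Gamma_i>B_k}\Gamma_i .$$

The selected child has $\mathbb EQ_k(w)-\min Q_k\le h_k/\beta_k$. Indeed, $\beta_k(Q_k(w)-\min Q_k)\le-\log\mathbb P(w)$, and the entropy of $w$ is at most $h_k$. For $k<k_0$ we have $\nu(h_k)=h_k/(n\varepsilon)$. Since $f^\star(u)=\min_wf^\star(w)$, it follows that

$$\mathbb E[f^\star(w)\mid u]-f^\star(u)\le16\kappa B_kr_k\nu(h_k)+2b_k .$$

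By (6), the whole stage increases $f^\star(u)$ by at most $16\kappa Gs+4b$ in expectation.

*Gradient steps.* Condition on the selected node $u$, and let $v^\star$ be the best leaf below it. All sums below run over $k_0\le k<K$. Since $c_K(g)=0$, summation by parts gives

$$\langle\varphi(g),\Psi(v)\rangle=\sum_kc_k(g)\langle g,v_{k+1}-v_k\rangle .$$

Also $c_k(g)\in[0,1]$, with $c_k(g)=1$ when $\|g\|_2\le B_k$. Every leaf $v$ below $u$ therefore satisfies

$$\big|\langle g,v-u\rangle-\langle\varphi(g),\Psi(v)\rangle\big|\le\|g\|_2\sum_{k:\,B_k<\|g\|_2}r_k .$$

Apply this to $v\sim\pi_t$ and to $v^\star$. With $g_t=\frac1n\sum_i\varphi(F'(x_t;z_i))$ and $y_t=\sum_v\pi_t(v)\Psi(v)$, convexity gives

$$f(x_t)-f(v^\star)\le\langle g_t,y_t-\Psi(v^\star)\rangle+2b .$$

We apply Lemma 2 to the images under $\Psi$ of the leaves below $u$. To bound $\omega$, split $Z$ into blocks $Z^{(k)}\in\mathbb R^d$. Then

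$$\langle Z,\Psi(v)\rangle=\sum_k\langle W_k,v_{k+1}-v_k\rangle,\qquad W_k=\sum_{l\ge k}\sqrt{\Delta_l}\,Z^{(l)}\sim\mathsf N(0,B_k^2I).$$

The increment $v_{k+1}-v_k$ takes at most $e^{h_k}$ values, each of norm at most $r_k$. The Gaussian maximal inequality gives $\omega\le\sum_kB_kr_k\sqrt{2h_k}$. On these levels $\nu(h_k)=\sqrt{h_kL}/(n\varepsilon)$. So Lemma 2, (2) and (6) yield

$$\mathbb E[f(\hat x)\mid u]-f^\star(u)\le\frac{\sqrt{12}}{n\sqrt\rho}\sum_kB_kr_k\sqrt{h_k}+2b\le18\,Gs+2b.$$

The three contributions sum to at most $(16\kappa+19+13\mu)Gs$, and $s\le16\mathcal E$.

In the zCDP variant there is no selection stage, and $\sqrt{h_k}/(n\sqrt\rho)=\nu(h_k)$ for $k<K$. The same calculation applies, and privacy was shown in B.1. ∎

## C Proof of Theorem 3

Take $C=I$. If $n<20$, any point has excess loss at most $G_2D$, so assume $n\ge20$. Let $J=\lceil\log_2n\rceil$. Take disjoint batches $S_1,\dots,S_J$ of sizes

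$$n_j=\big\lfloor\tfrac n4(2^{-j/2}+1/J)\big\rfloor\ge\tfrac n8(2^{-j/2}+1/J).$$

Choose $x_0\in\mathcal X$. In phase $j$, put

$$\lambda_j=\frac{2^jG_2}{D\sqrt n},\qquad\psi_j(x)=\frac{\lambda_j}2\|x-x_{j-1}\|_2^2,\qquad\mathcal X_j=\{x\in\mathcal X:\|x-x_{j-1}\|_2\le2G/\lambda_j\}.$$

Let $x_j$ be the output of Algorithm 2 on $\mathcal X_j$, with losses $F(\cdot;z)+\psi_j$ for $z\in S_j$ and with parameter $3G$. Return $x_J$. Each individual enters at most one phase, so the procedure is $(\varepsilon,\delta)$-DP.

The new losses have Lipschitz constants at most $\Gamma(z)+2G$, whose $p$th moment is at most $(3G)^p$. The entropy of $\mathcal X_j$ is at most that of $\mathcal X$. Replacing $n$ by $n_j$ multiplies $\nu$ by at most $8J$. By Theorem 2, the expected regularized empirical error in each phase is at most $\alpha=O(\kappa J)G\mathcal E$. Let $\bar x_j$ be the exact regularized empirical minimizer. Strong convexity gives

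$$\mathbb E\|x_j-\bar x_j\|_2^2\le2\alpha/\lambda_j.\tag{7}$$

Condition on the earlier phases. Replacing $z\in S_j$ by an independent copy $z'$ moves $\bar x_j$ by at most $(\Gamma(z)+\Gamma(z'))/(\lambda_jn_j)$. By the exchangeability argument of [SSSS09], the expected gap between the population and empirical losses of $\bar x_j$ is at most

$$\frac{\mathbb E[\Gamma(z)(\Gamma(z)+\Gamma(z'))]}{\lambda_jn_j}\le\frac{2G_2^2}{\lambda_jn_j}.$$

As $f_P$ is $G$-Lipschitz, $f_P+\psi_j$ has the same minimum over $\mathcal X_j$ as over $\mathcal X$. Let $\bar x_0$ minimize $f_P$. Comparing with $\bar x_{j-1}$ and using $\psi_j\ge0$, we obtain

$$\mathbb Ef_P(\bar x_j)-\mathbb Ef_P(\bar x_{j-1})\le\mathbb E\psi_j(\bar x_{j-1})+\frac{2G_2^2}{\lambda_jn_j}.$$

The first term on the right is at most $G_2D/\sqrt n$ for $j=1$, and at most $2\alpha$ for $j\ge2$ by (7). The second is at most $16\cdot2^{-j/2}G_2D/\sqrt n$. Finally,

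$$\mathbb E[f_P(x_J)-f_P(\bar x_J)]\le G_2\sqrt{2\alpha/\lambda_J}\le\alpha+G_2^2/\lambda_J\le\alpha+G_2D/\sqrt n.$$

The sum of these bounds is $O(G_2D/\sqrt n+J\alpha)$. ∎

## D Proofs of Section 5 (Lower bounds)

### D.1 Proof of Proposition 1

For $m\le m_\star$ we have $n\nu(m)=\sqrt{m\min\{m,L\}}/\varepsilon\le n$. Also $L\ge\log16>2$.

*Case $m<225$.* Take $\ell=\lfloor1/\varepsilon\rfloor$, which lies in the required interval. Let all the $z_i$ equal $\mathbf 1$, or all equal $-\mathbf 1$, with probability $1/2$ each. Put $\phi=(1-\langle M,\mathbf 1\rangle/m)/2\in[0,1]$. The expectation in the proposition equals $\ell m(\mathbb E_+\phi+1-\mathbb E_-\phi)$. Group privacy gives $\mathbb E_-\phi\le e\,\mathbb E_+\phi+e/16$. Hence

$$\mathbb E_+\phi+1-\mathbb E_-\phi\ge(1-e/16)/e>1/4.$$

*Case $m\ge225$.* Set

$$t=\max\{225,\min\{m,L\}\},\quad N=\lfloor\sqrt{m/t}\rfloor,\quad\varepsilon'=t/225,\quad k=\lfloor\varepsilon'/\varepsilon\rfloor,\quad\ell=Nk.$$

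Both floors are at least $1$, and $\min\{m,L\}\le t\le225\min\{m,L\}$. Therefore $n\nu(m)/900\le\ell\le n\nu(m)/15$.

Draw $\theta$ uniformly from $[-1,1]^m$. Given $\theta$, draw $y_1,\dots,y_N\in\{\pm1\}^m$ with independent entries and mean $\theta$. The dataset consists of $k$ copies of each $y_i$. As a function of the $y_i$, the algorithm is $(\varepsilon',\delta')$-DP with $\delta'=ke^{\varepsilon'}\delta$. Since $\varepsilon'\le L/2$, we have $N\delta'\le\ell\sqrt\delta\le1/60$.

Let $P$ be the law of $Y_i=\langle M,y_i-\theta\rangle$, and note that $Y_i\le2m$. Let $Q$ be its law when $M$ receives a conditionally independent copy of $y_i$ in place of $y_i$. Hoeffding's lemma gives $\mathbb E_Qe^{\lambda Y_i}\le e^{\lambda^2m/2}$.

By privacy, the measure $P_0=\min\{P,e^{\varepsilon'}Q\}$ has mass $1-\zeta$ with $\zeta\le\delta'$. Jensen's inequality, optimized over $\lambda>0$, bounds the mean of $P_0/(1-\zeta)$ by $\sqrt{2m(\varepsilon'-\log(1-\zeta))}$. Since $-(1-\zeta)\log(1-\zeta)\le\zeta\le\varepsilon'$, we get $\mathbb EY_i\le2\sqrt{m\varepsilon'}+2m\delta'$. Summing over $i$,

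$$\sum_{i=1}^N\mathbb EY_i\le\frac{2m}{15}+\frac m{30}=\frac m6.$$

Put $\Sigma=\sum_iy_i$. Under the uniform prior, $\mathbb E[\theta\mid y_1,\dots,y_N]=\Sigma/(N+2)$. Therefore $\sum_i\mathbb EY_i=\frac2{N+2}\mathbb E\langle M,\Sigma\rangle$, and so

$$\mathbb E\langle M,\Sigma\rangle\le(N+2)m/12\le Nm/4.$$

On the other hand, $\mathbb E\|\Sigma\|_1\ge N\,\mathbb E\|\theta\|_1=Nm/2$. Subtracting and multiplying by $k$ proves the claim. ∎

### D.2 An entropy estimate

The upper bounds in Theorems 4 and 5 follow from a covering argument in the style of Carl [Car81]. Let $I_l=\{j:2^l\le j<2^{l+1}\}$, and let $x_I$ denote the restriction of $x$ to the coordinates in $I$.

**Lemma 3.** Suppose every $x\in\mathcal X$ satisfies $\|x_{I_l}\|_{C^{-1}}\le b_l$ for $0\le l\le k_\star$, and $\|x_{\{j>m_\star\}}\|_{C^{-1}}\le\tau$. Put

$$R_k=\tau+\sum_{l=k}^{k_\star}b_l+\sum_{l<k}4^{l-k}b_l.$$

Then

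$$\frac{\mathcal E}8\le\Big(\sum_{k\le k_\star}\nu(2^k)R_k^q\Big)^{1/q}\le O(q)\Big(\sum_{k\le k_\star}\nu(2^k)b_k^q\Big)^{1/q}+4\tau .$$

*Proof.* For $l<k$, cover block $I_l$ at radius $4^{l-k}b_l$ using at most $(3\cdot4^{k-l})^{2^l}$ points. Approximate all other coordinates by zero. This gives $H(R_0)=0$ and

$$H(R_k)\le2^k\sum_{i\ge1}2^{-i}\log(3\cdot4^i)\le4\cdot2^k.$$

If $H(r)>0$, let $k\le k_\star$ be the largest index with $r<R_k$. When $k<k_\star$ we have $H(r)\le H(R_{k+1})\le8\cdot2^k$. When $k=k_\star$ we have $\nu(2^k)\ge1/2$. In both cases $\nu(H(r))\le8\nu(2^k)$. Integrating gives $\mathcal E^q\le8\sum_k\nu(2^k)R_k^q$, which proves the first inequality.

For the second, put $w_k=\nu(2^k)^{1/q}$. By (4),

$$w_kR_k\le w_k\tau+\sum_{l\le k_\star}2^{-|k-l|/(2q)}w_lb_l.$$

The kernel has sum $O(q)$, and $\|w\|_q\le4$. Young's convolution inequality completes the proof. ∎

### D.3 Proof of Theorem 4

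Write $\mathcal R=\mathcal R_0+\tau$ for the two terms in its definition.

*Upper bounds.* Lemma 3 applies with $b_l=2^{l/2}a_{2^l}$ and gives $\mathcal E\le O(q)\mathcal R$. Theorem 2 then gives the bound for Algorithm 2.

For Algorithm 1, take $m=\min\{m_\star,d\}$. For $k\le k_\star$ we have $D_j\le2R_k$ on $I_k$, as well as $\sum_{j\in I_k}a_j\le2^{k/2}R_k$ and $2^{k/2}/(n\varepsilon)\le\nu(2^k)$. Hence

$$s_m^q\le2^q\sqrt L\sum_{k\le k_\star}\nu(2^k)R_k^q,\qquad D_{m+1}\le2\tau.$$

Theorem 1 and Lemma 3 give the claim.

*Lower bound by $\mathcal R_0$.* For $2^k\le\min\{m_\star,d\}$, let $J_k=\{j:2^{k-1}<j\le2^k\}$ and $m_k=|J_k|\in[2^{k-1},2^k]$. Proposition 1 in dimension $m_k$ gives a number $\ell_k$ with $\nu(2^k)/1800\le\ell_k/n\le\nu(2^k)$.

Each $\ell_k$ is at most $n$, and their sum is less than $4n$ by (4). Greedy packing splits the indices into at most eight classes, each with $\sum\ell_k\le n$. Choose a class $\mathcal K$ that carries at least one eighth of $\mathcal R_0^q$.

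Independently for each $k\in\mathcal K$, draw the instance of Proposition 1. Give its $\ell_k$ individuals the losses

$$x\mapsto-\gamma_k\,a_{2^k}\,m_k^{-1/2}\langle z_i,x_{J_k}\rangle,$$

where $\gamma_k\ge0$ is chosen below. Everyone else has the zero loss. Since $a_j\ge a_{2^k}$ on $J_k$, the gradients in group $k$ have $C$-norm at most $\gamma_k$.

The excess loss is a sum over the blocks. Conditionally on the other groups, $\hat x_{J_k}$ is a private function of group $k$ with norm at most $\sqrt{m_k}$. Proposition 1 therefore gives

$$\mathbb E[f(\hat x)-f^\star]\ge\frac14\sum_{k\in\mathcal K}\frac{\ell_k}n\,\gamma_k\sqrt{m_k}\,a_{2^k}.$$

The moment condition holds whenever $\sum_k(\ell_k/n)\gamma_k^p\le G^p$. Choosing the $\gamma_k$ to give equality in Hölder's inequality makes the right side equal to

$$\frac G4\Big(\sum_{k\in\mathcal K}\frac{\ell_k}n\big(\sqrt{m_k}\,a_{2^k}\big)^q\Big)^{1/q}\ge c\,G\mathcal R_0.$$

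*Lower bound by $\tau$.* If $\tau^2\le2m_\star a_{m_\star}^2$, then $\tau\le2\sqrt2\,\mathcal R_0$ by (4), and we are done.

Otherwise put $b^2=\tau^2/(2m_\star)$, so that $a_j<b$ for all $j>m_\star$. Greedily form disjoint sets $E_1,\dots,E_{m_\star}$ of these coordinates with $A_l^2:=\sum_{j\in E_l}a_j^2\in[b^2,2b^2]$. Define

$$y_l(x)=A_l^{-2}\sum_{j\in E_l}a_j^2x_j.$$

The map $y$ sends the box onto $[-1,1]^{m_\star}$. The gradients $\nabla y_l$ have disjoint supports and $C$-norms $1/A_l\le1/b$.

Take the instance of Proposition 1 in dimension $m_\star$, with losses $-Gb\,m_\star^{-1/2}\langle z_i,y(x)\rangle$ and zero losses for the other individuals. Every gradient has $C$-norm at most $G$. Applying the proposition to $y(\hat x)$ gives expected excess loss at least $(\ell/n)Gb\sqrt{m_\star}/4\ge cG\tau$. ∎

### D.4 Proof of Theorem 5

For the upper bound, apply Lemma 3 with $b_l=a_{2^l}$ and $\tau=a_{m_\star}\le2\mathcal R_2$. At most $1+\log_2d$ of the $b_l$ are nonzero, so Theorem 2 gives the claim.

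For the lower bound, fix $m\le\min\{m_\star,d\}$ and take the instance of Proposition 1. Use the losses $-\gamma a_mm^{-1/2}\langle z_i,x_{\{1,\dots,m\}}\rangle$ with $\gamma=G(n/\ell)^{1/p}$, padded with zero losses. Then $\hat G_p\le G$.

Compare $\hat x$ with the feasible point $m^{-1/2}\operatorname{sign}(\sum_iz_i)$, and apply the proposition to $M=\sqrt m\,\hat x_{\{1,\dots,m\}}$. The expected excess loss is at least $\gamma a_m\ell/(4n)\ge cG\nu(m)^{1/q}a_m$. ∎

### D.5 Proof of Theorem 6

Write $\|\cdot\|$ for $\|\cdot\|_{C^{-1}}$. Fix $r$ with $h=H(r)>0$, and let $N=e^h\ge2$. A maximal set with pairwise distances greater than $r$ is an $r$-cover. So $\mathcal X$ contains a set $V$ of $N$ points with pairwise distances greater than $r$.

Put $\ell=\min\{n,\lceil h/\varepsilon\rceil\}$ for pure privacy, and $\ell=\min\{n,\lceil\frac12\sqrt{h/\rho}\rceil\}$ for zCDP. In both cases $\ell/n\ge\nu(h)/2$.

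For $v\in V$, give $\ell$ individuals the loss $G(n/\ell)^{1/p}\|x-v\|$ and the rest the zero loss. Then $\hat G_p\le G$, and the excess loss is $G(\ell/n)^{1/q}\|\hat x-v\|$. Let $P_v$ be the law of the output.

By group privacy, the order-two Rényi divergence between any $P_v$ and $P_u$ is at most $\ell\varepsilon$ or $2\ell^2\rho$, respectively. Both are at most $h+4$. By Cauchy–Schwarz, $P_u(A)\ge e^{-h-4}P_v(A)^2$ for every event $A$.

The balls $A_v$ of radius $r/2$ around the points of $V$ are disjoint. Let $\pi=\min_vP_v(A_v)$, attained at $u$. Then

$$1-\pi\ge\sum_{v\ne u}P_u(A_v)\ge\frac{N-1}N\,e^{-4}\pi^2\ge\frac{e^{-4}\pi^2}2,$$

so $1-\pi\ge c$. Taking the supremum over $r$, the minimax risk is at least $cG\Lambda$, where $\Lambda=\sup_rr\,\nu(H(r))^{1/q}\le D$.

Finally, $H(D/4)\ge\log2$ gives $\Lambda\ge(D/4)(2n)^{-1/q}$. Since $\nu(H(r))\le\min\{1,(\Lambda/r)^q\}$,

$$\mathcal E^q\le\Lambda^q\big(1+q\log(D/\Lambda)\big)\le\Lambda^q\big(1+q\log4+\log(2n)\big).$$

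Thus $\mathcal E\le O(\log^{1/q}(2n))\,\Lambda$, which proves the theorem. ∎
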